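# Spectral Super-resolution With Narrow Block Priors: A Phase Transition at 9s/4 Samples for Random Signals of Nearly Linear Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noiseless samples the constrained atomic norm needs when each of the $s$ frequencies of a signal is known to lie inside a very narrow block. Mishra, Cho, Kruger and Xu proved that $3s$ samples suffice for almost all frequencies. For i.i.d. frequencies with a bounded density, independent uniform phases, and signal length $n\le s^{1+o(1)}$, we prove a sharp phase transition at $9s/4$. The threshold is the same for every sampling pattern, and for every full-rank measurement matrix chosen independently of the signal. Above it, sufficiently narrow blocks give exact recovery with high probability. Below it, with high probability, blocks of every width fail, even with piecewise constant weights whose ratios are at most $\sqrt s$. For uniform frequencies and phases and $s\ge4$, recovery with probability one takes exactly $\lceil 5s/2\rceil$ samples, at any signal length. An example shows that the $9s/4$ lower bound needs some restriction on the length.

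## I. Introduction

A radar or a communication receiver often knows roughly where its spectral lines are before it takes any data. It is natural to ask how many samples this knowledge can save. A sum of $s$ complex sinusoids has $3s$ real parameters, and Prony's method finds them from $2s$ consecutive complex samples. Atomic norm minimization [2], [3] also handles irregular samples, but its standard guarantees require separated frequencies and more data.

Mishra, Cho, Kruger and Xu [1] brought prior knowledge into this convex approach. Their *block priors* confine the frequencies to given subbands, and their *probabilistic priors* assign a constant weight to each subband. They proved that, for almost all frequencies, any $3s$ samples give exact recovery once the blocks are narrow enough.

In this paper we determine how far that number can be lowered. The answer depends on the guarantee required.

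| Guarantee for narrow blocks | Samples | Assumptions for the lower bound |
|---|---|---|
| Almost all frequencies, all phases | between $3s-2$ and $3s$ | $s\ge2$ |
| Probability one | exactly $\lceil5s/2\rceil$ | uniform frequencies and phases, $s\ge4$ |
| Probability tending to one | $(9/4+o(1))s$ | i.i.d. frequencies of bounded density, uniform phases, $n\le s^{1+o(1)}$ |

Each row holds for every sampling pattern, and the last row is our main result. It implies, for instance, that from $2.2s$ consecutive samples Prony's method recovers a random signal with no prior, while the convex program typically fails with an arbitrarily accurate block prior.

The constant has a simple origin. Suppose a dual polynomial has a double zero at each frequency. This costs $4s$ real dimensions. Giving its $s$ second derivatives the right signs costs only about $s/2$ more, by the theorem of Wendel and Cover. A large multiple of this polynomial turns an interpolant of the phases into a dual certificate, so about $9s/4$ complex samples suffice.

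The difficulty is to show that nothing cheaper works, since a certificate need not be large. We use the close pairs that occur among random frequencies. If recovery is likely, it must survive the arrival of a close neighbor at almost any frequency. By convexity, some polynomial obeying the local constraints is then large near almost all frequencies. We correct it to a polynomial with exact double zeros and apply the same count in reverse.

Later work on block priors supplied primal semidefinite formulations [4], [5], and general measurement matrices were studied in [6]. We know of no published improvement of the $3s$ bound for the program of [1]. Converses for atomic norms without priors [7]–[9] concern the minimum separation. The obstruction caused by close spikes of opposite sign comes from that literature, and averages of certificates and factors with double zeros appear in [9]. The Wendel–Cover count [10], [11] was applied to sparse recovery by Donoho and Tanner [12]. We also use the sprinkling method from random graph theory, Pólya's Wronskian factorization [13], Kneser's inequality for parallel sets [14], and vertex rounding as in [15].

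## II. Problem Formulation

Let $a(f)[l]=e^{i2\pi fl}$ for $0\le l<n$. The signal and its spectrum are
$$x=\sum_{j=1}^sc_ja(f_j),\qquad \mu_0=\sum_{j=1}^sc_j\delta_{f_j},$$
with distinct $f_j\in\mathbb R/\mathbb Z$ and $c_j\ne0$. We observe $y=\Phi x$, where $\Phi\in\mathbb C^{m\times n}$ has rank $m$. In [1], $\Phi$ selects $m$ entries of $x$. We take $\Phi$ fixed. A random $\Phi$ independent of the signal is covered by conditioning.

In all probability statements, the phases $\sigma_j=c_j/|c_j|$ are i.i.d. uniform and independent of the frequencies. The moduli $|c_j|$ play no role.

A *prior* consists of a finite union $\mathcal B$ of closed arcs, with every $f_j$ in its interior, and a positive piecewise constant weight $w$ that is constant near each $f_j$. The program, over complex measures on $\mathcal B$, is
$$\text{minimize }\int_{\mathcal B}w\,d|\mu|\quad\text{subject to}\quad\Phi\int_{\mathcal B}a(f)\,d\mu(f)=y.\tag{II.1}$$
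A *block prior* has $w\equiv1$. A prior is *admissible* if $\max w\le\sqrt s\,\min w$. We say that *narrow blocks succeed* if $\mu_0$ is the unique solution for every block prior contained in some neighborhood of $\{f_j\}$. As in [1], this neighborhood may depend on the signal.

Our converses show that $\mu_0$ is not optimal at all. If $n\ge2m+s+1$, this also rules out unique recovery of the vector $x$ under a block prior. Indeed, Carathéodory's theorem gives an optimal measure with at most $2m+1$ atoms, and its signal must differ from $x$.

Write $z=e^{i\theta}=e^{-i2\pi f}$ and $\partial=d/d\theta$, and call $z_j=e^{-i2\pi f_j}$ a *node*. The dual polynomials form the $m$-dimensional space
$$V=\Big\{Q(z)=\sum_{l<n}q_lz^l:\ q\in\operatorname{range}\Phi^*\Big\}.$$
The next proposition is standard duality; compare [1], [7].

**Proposition II.1.** (a) *Suppose the evaluations at the nodes are independent on $V$. If some $Q\in V$ has $Q(z_j)=\sigma_j$, and $|Q|$ has a strict local maximum on the circle at each node, then narrow blocks succeed.*

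(b) *If $\mu_0$ is optimal for an admissible prior, there are $Q\in V$ and $\omega_j\in[s^{-1/2},1]$ such that, at each $z_j$,*
$$Q=\omega_j\sigma_j,\qquad \Re(\bar\sigma_j\partial Q)=0,\qquad|\partial Q|^2+\omega_j\Re(\bar\sigma_j\partial^2Q)\le0.\tag{II.2}$$
*For a block prior, $\omega_j=1$.*

*Proof of Proposition II.1.* (a) On narrow blocks, $|Q|<1$ except at the nodes. Every feasible $\mu$ satisfies $\|\mu\|\ge\Re\int\bar Q\,d\mu=\sum|c_j|$. Equality forces $\mu$ to be supported on the nodes, and independence then gives $\mu=\mu_0$.

(b) Scale so that $\max w=1$. The value of (II.1) is a norm of $y$. A subgradient at $y$ gives $Q\in V$ with $|Q|\le w$ on $\mathcal B$ and $\Re\sum\bar c_jQ(z_j)=\sum w(f_j)|c_j|$. Hence $Q(z_j)=w(f_j)\sigma_j$, and $|Q|^2$ has a local maximum at $z_j$. Differentiating twice gives (II.2). ∎

We call a solution of (II.2) a *local certificate*. Enlarging $V$ preserves local certificates.

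**Proposition II.2.** *For almost all nodes and all $k_1,\dots,k_s\in\{0,\dots,4\}$, the functionals $Q\mapsto\partial^kQ(z_j)$, $0\le k<k_j$, have rank $\min(m,\sum k_j)$ on $V$.*

*Proof of Proposition II.2.* A $d$-dimensional space of polynomials, $d\ge1$, has a nonzero Wronskian. So, at all but finitely many points, the derivatives of orders $0,\dots,d-1$ are independent on it. Apply this to the subspace cut out by the previous nodes, and use induction and Fubini's theorem. ∎

We call such nodes *generic*. Put
$$\Psi(N,D)=2^{1-N}\sum_{k<D}\binom{N-1}{k}=\Pr\{\operatorname{Bin}(N-1,\tfrac12)<D\}.$$
The Wendel–Cover theorem [10], [11] says that $N$ linear functionals on $\mathbb R^D$ realize at most $2^N\Psi(N,D)$ strict sign patterns. Equality holds if any $\min(N,D)$ of them are independent.

**Proposition II.3.** *Let $g_1,\dots,g_N$ be complex linear functionals on $\mathbb C^d$.*

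(a) *If any $\min(N,d)$ of them are independent, then for almost all phases any $\min(N,2d)$ of the real functionals $\Re(\bar\sigma_jg_j)$ are independent.*

(b) *The probability that some $u$ has $\Re(\bar\sigma_jg_j(u))>0$ for all $j$ is at most $\Psi(N,2d)$. Equality holds under the hypothesis of (a).*

*Proof of Proposition II.3.* (a) By appending generic functionals, assume $N\ge2d$. For a set $I$ of $2d$ indices, the real determinant is a nonzero constant times $\det[\bar\sigma_jg_j,\ \sigma_j\bar g_j]_{j\in I}$. Expand along the first $d$ columns. The result is a combination of the distinct monomials $\prod_{I_1}\bar\sigma_j\prod_{I\setminus I_1}\sigma_j$, $|I_1|=d$, with nonzero coefficients. It therefore vanishes only on a null set.

(b) The law of the phases is invariant under sign changes. Average over these and apply the Wendel–Cover theorem. ∎

## III. Block Priors

**Theorem III.1.** *Let $m>2s$. For every $\Phi$ and all generic nodes, narrow blocks succeed with probability at least $\Psi(s,2m-4s)$ over the phases. This probability is at least $1-e^{-8\varepsilon^2s}$ if $m\ge(9/4+\varepsilon)s$ with $\varepsilon>0$, and it equals one if $m\ge5s/2$.*

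*Proof of Theorem III.1.* By Proposition II.2, some $Q_0\in V$ has $Q_0(z_j)=\sigma_j$ and $\partial Q_0(z_j)=0$ for all $j$. The polynomials in $V$ with double zeros at all nodes form a space $U$ of dimension $d=m-2s$. Any $\min(s,d)$ of the functionals $P\mapsto-\partial^2P(z_j)$ are independent on $U$.

By Proposition II.3, with probability $\Psi(s,2d)$ some $P\in U$ has $\Re(\bar\sigma_j\partial^2P(z_j))<0$ for all $j$. For large $\lambda$, the polynomial $Q=Q_0+\lambda P$ then satisfies $Q=\sigma_j$, $\partial|Q|^2=0$ and $\partial^2|Q|^2<0$ at each node. Proposition II.1(a) applies. The last assertions follow from Hoeffding's inequality and from $\Psi(s,D)=1$ for $D\ge s$. ∎

## IV. Performance Limits

**Theorem IV.1.** *For each $\varepsilon\in(0,1/4)$ there is $\kappa>0$ with the following property. Let the frequencies be i.i.d. with a density bounded by a constant $p_{\max}$, and let*
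$$m\le(9/4-\varepsilon)s,\qquad n\le s^{1+\kappa}.$$
*Then the probability that $\mu_0$ is optimal for some admissible prior tends to zero as $s\to\infty$, uniformly in $\Phi$.*

The prior here may be chosen with full knowledge of the signal. Together, Theorems III.1 and IV.1 give the phase transition.

### A. Local Size of a Polynomial

For $0<h\le1/2$ and $|z|=1$, define Taylor coefficients and a *local size* by
$$P\big(z(1+h\zeta)\big)=\sum_kt_k(P;z)\zeta^k,\qquad\rho(P;z)^2=\sum_k|t_k(P;z)|^2.$$
For fixed $z$, $\rho$ is a norm on polynomials. The proof uses four propositions, which are proved in Section IV-C. The letters $c,C,C_0,C_1$ denote positive absolute constants.

**Proposition IV.2.** *Suppose $Q$ satisfies (II.2) at two nodes $z_j,z_k$ at angular distance $\Delta\le h/4$, and $\Re(\bar\sigma_j\sigma_k)\le-0.9$. Then $\rho(Q;z_j)\ge c\,s^{-1/2}(h/\Delta)^3$.*

**Proposition IV.3.** *If $Q\ne0$ has degree less than $n$, the total variation of $\log\rho(Q;\cdot)$ on the circle is at most $Cn\log(2n/h)$.*

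**Proposition IV.4.** *Let $\|\cdot\|$ be any Hermitian norm on $V$, where $\dim V\ge3$. There is an exceptional subset of the circle, of measure at most $Cnh\log(1/h)$ and unchanged when the norm is rescaled, such that the following holds at every other $z$. If $0\ne Q\in V$ satisfies*
$$|(t_0,t_1)(Q;z)|\le\rho(Q;z)/C_0,$$
*then for each $u\in\mathbb C^3$ some $P\in V$ has*
$$(t_0,t_1,t_2)(P;z)=u,\qquad\|P\|\le C_0|u|\,\|Q\|/\rho(Q;z).$$

**Proposition IV.5.** *Let $U\subset\mathbb C^N$ be a complex subspace of dimension at most $d$, and let $\delta>0$. The probability that some $u\in U$ has $u_j\ne0$ and $|\arg(\bar\sigma_ju_j)|<(1+\delta)\pi/2$ for all $j$ is at most $(1+\delta)^N\Psi(N,2d)$.*

### B. The Lower Bound

*Proof of Theorem IV.1.* Choose $0<\delta\le\varepsilon/50$ with $\operatorname{Ent}(11\delta)+\delta\le\varepsilon^2$, where $\operatorname{Ent}$ is the binary entropy in nats. Put
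$$\kappa=\delta^2/1000,\qquad h=s^{-1.02}.$$
We bound the probability that a local certificate exists. By enlarging $V$, assume $n=\lfloor s^{1+\kappa}\rfloor$ and $m=\lfloor(9/4-\varepsilon)s\rfloor$. Throughout, $s$ is large and the nodes are generic.

**Step 1: a polynomial that is large near most nodes.** We have $\partial Q=it_1/h$ and $\partial^2Q=-(ht_1+2t_2)/h^2$. Since $\omega_j,h\le1$, (II.2) gives $|t_1|^2\le|t_1|+2\Re(\bar\sigma_jt_2)$ at $z_j$. Hence
$$|t_0(Q;z_j)|\le1,\qquad|t_1(Q;z_j)|^2\le1+4\Re\big(\bar\sigma_jt_2(Q;z_j)\big).\tag{IV.1}$$

Reveal the first $N=s-\lceil\delta s\rceil$ nodes and phases. Let $K$ be the set of $Q\in V$ satisfying (IV.1) for all $j\le N$. It is convex, and it contains zero and every local certificate. Call $j\le N$ *tame* if $\rho(Q;z_j)\le s^{2.4}$ for all $Q\in K$.

Divide the circle into $\lceil s^{1.99}\rceil$ equal cells, and call a cell *heavy* if its probability exceeds $s^{-1.995}$. The other cells have total probability at most $2s^{-0.005}$. The expected number of pairs of nodes sharing a cell is at most $p_{\max}s^{0.01}$. By Markov's inequality, with probability $1-o(1)$, all but $\delta s/2$ of the revealed nodes occupy distinct heavy cells.

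Suppose this holds and at least $\delta s$ indices are tame. Each unrevealed node $z_k$ then has probability at least $\delta s^{-0.995}/20$ of falling in the cell of a tame $z_j$ with $\Re(\bar\sigma_j\sigma_k)\le-0.9$. With probability at least $1-\exp(-\delta^2s^{0.005}/20)$, one of them does. By Proposition IV.2, a local certificate would then have $\rho(Q;z_j)\ge cs^{2.41}$, contradicting tameness.

It therefore suffices to prove that the event *fewer than $\delta s$ indices are tame* has probability $o(1)$. Assume this event occurs.

For each $j\le N$ that is not tame, choose $Q_j\in K$ with $\rho(Q_j;z_j)>s^{2.4}$. Let $Q=s^{-1}\sum\xi_jQ_j\in K$, with independent $\xi_j$ uniform on $[0,1]$. Given the other coefficients, the triangle inequality shows that the values of $\xi_j$ with $\rho(Q;z_j)\le\delta s^{1.4}/2$ lie in an interval of length $\delta$. So for some choice of coefficients this inequality holds for at most $\delta s$ of these indices. We obtain $Q\in K$ and $G\subset\{1,\dots,N\}$ with
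$$|G|\ge(1-4\delta)s,\qquad\rho_j:=\rho(Q;z_j)\ge s^{1.3}\quad(j\in G).\tag{IV.2}$$
By (IV.1),
$$|(t_0,t_1)(Q;z_j)|\le3\sqrt{\rho_j}\quad(j\in G).\tag{IV.3}$$

**Step 2: norms adapted to $Q$.** The numbers $\rho_j$ may differ greatly from one another, and they depend on all the revealed nodes. We therefore apply Proposition IV.4 to a whole family of norms at once.

For $S\subset\{1,\dots,s\}$ with $|S|\ge3s/4$, consider
$$\|P\|_S^2=\sum_{j\in S}\left(\frac{|t_0(P;z_j)|^2+|t_1(P;z_j)|^2}{a_j^2}+\frac{|t_2(P;z_j)|^2}{b_j^2}\right).\tag{IV.4}$$
Since $3|S|\ge m$, this is a norm on $V$. Call the scales $a_j,b_j$ *regular* if they are integer powers of two, $1\le b_j/a_j\le s$, and the sequence $\log_2a_j$ has total variation at most $T=\lceil n\log^2s\rceil$ when the nodes of $S$ are listed by argument.

Condition on the nodes in $S$. Up to a common factor, the number of regular choices is at most
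$$2^s\binom{T+s}{s}(1+\log_2s)^s\le s^{2\kappa s}.$$
For each choice, the nodes outside $S$ fall independently in the exceptional set of Proposition IV.4. Since $nh\le s^{-0.01}$, each does so with probability at most $s^{-0.009}$. A union bound shows that, outside an event of probability
$$2^s\cdot s^{2\kappa s}\cdot2^s\,s^{-0.009\delta^2s}=o(1),$$
the following holds.

> (∗) For every such $S$ and all regular scales, at most $\delta^2s$ nodes outside $S$ are exceptional for $\|\cdot\|_S$.

Assume (∗). For $j\in G$, let $a_j$ be the power of two in $[\rho_js^{-0.6},2\rho_js^{-0.6})$. Let $b_j$ be the least power of two that is at least $\max(a_j,|t_2(Q;z_j)|)$. By Proposition IV.3, these scales are regular on every subset of $G$ of size at least $3s/4$.

Choose a uniform subset $S\subset G$ of size $|G|-\lceil\delta s\rceil+1$, and a uniform $j\in S$. Given $S\setminus\{j\}$, the index $j$ is uniform among $\lceil\delta s\rceil$ candidates. By (∗), $z_j$ is exceptional for $\|\cdot\|_{S\setminus\{j\}}$ with probability at most $\delta$. Hence we can fix $R\subset S\subset G$, with $|R|\ge(1-6\delta)s$, such that for no $j\in R$ is $z_j$ exceptional for $\|\cdot\|_{S\setminus\{j\}}$.

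**Step 3: exact double zeros.** Let $\mathcal AP\in\mathbb C^{3|S|}$ list the numbers $t_0/a_j$, $t_1/a_j$, $t_2/b_j$ at the nodes of $S$. Put $\eta=3s^{-0.05}$. By (IV.2) and (IV.3), the coordinates of $\mathcal AQ$ of the first two kinds have modulus at most $\eta$. Those of the third kind have modulus at most one. Thus $\|Q\|_S\le\sqrt{3s}$.

Let $\Pi$ contain the first two coordinates of each $j\in R$, and also the third when $b_j=a_j$. For a coordinate $i\in\Pi$ belonging to node $j$, apply Proposition IV.4 to $Q$ and $\|\cdot\|_{S\setminus\{j\}}$. Take $u$ to be $a_j$ times the corresponding unit vector. This gives $P_i\in V$ with
$$\|\mathcal AP_i-e_i\|\le C_0a_j\sqrt{3s}/\rho_j\le Cs^{-0.1}.$$

The matrix $E$ with columns $\mathcal AP_i-e_i$ has squared Frobenius norm at most $Cs^{0.8}$. Hence $\|Ev\|\le\|v\|/2$ on a subspace of $\mathbb C^\Pi$ of codimension $r\le Cs^{0.8}$. On that subspace, the map $v\mapsto v+(Ev)|_\Pi$ shrinks norms by at most a factor of two. Its image $Y\subset\mathbb C^\Pi$ therefore has codimension $r$. Taking $P=\sum v_iP_i$ shows that
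$$\text{every }g\in Y\text{ equals }(\mathcal AP)|_\Pi\text{ for some }P\in V\text{ with }\|\mathcal AP\|\le3\|g\|.\tag{IV.5}$$

Define a target $g\in\mathbb C^\Pi$ whose entries at node $j$ are $-t_0(Q;z_j)/a_j$, $-t_1(Q;z_j)/a_j$ and, if the third coordinate is present, $\sigma_j/a_j$. All entries have modulus at most $\eta$.

We move $g$ into $Y$ by changing few entries. Consider the polytope of $\lambda\in[0,1]^\Pi$ satisfying
$$\sum_i\lambda_i=\delta|\Pi|,\qquad\big(g_i(1-\lambda_i/\delta)\big)_{i\in\Pi}\in Y.$$
It contains the constant vector $\delta$, and it is cut from the cube by $2r+1$ real equations. A vertex has at most $2r+1$ fractional entries, and so at most $3\delta s+2r+1\le4\delta s$ nonzero entries. By (IV.5), some $P\in V$ meets the target in all but $4\delta s$ coordinates and has $\|\mathcal AP\|\le3\eta\sqrt{3s}/\delta$.

At most $27\eta s/\delta^2\le\delta s$ coordinates of $\mathcal AP$ exceed $\sqrt\eta$ in modulus. Delete from $R$ every node with such a coordinate or with a missed target. The remaining set $J$ has $|J|\ge(1-11\delta)s$.

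Let $\tilde Q=Q+P$. For $j\in J$, $\tilde Q$ has a double zero at $z_j$. Moreover $u_j=t_2(\tilde Q;z_j)$ satisfies
$$u_j\ne0,\qquad|\arg(\bar\sigma_ju_j)|<(1+\delta)\pi/2.\tag{IV.6}$$
To see this, note that $\Re(\bar\sigma_jt_2(Q;z_j))\ge-1/4$ by (IV.1).

- If $b_j=a_j$, then $u_j=t_2(Q;z_j)+\sigma_j$, so $\Re(\bar\sigma_ju_j)\ge3/4$.
- If $b_j>a_j$, then $|t_2(Q;z_j)|>b_j/2$ and $|t_2(P;z_j)|\le\sqrt\eta\,b_j$. So $|u_j|\ge b_j/4$ and $\Re(\bar\sigma_ju_j)\ge-1/4-\sqrt\eta\,b_j$. Since $b_j\ge s^{0.7}$ and $\eta\to0$, (IV.6) follows.

**Step 4: counting.** We bound the unconditional probability that such a pair $(J,\tilde Q)$ exists. Fix generic nodes and a set $J$ with $|J|\ge(1-11\delta)s$. The polynomials in $V$ with double zeros on $J$ form a space that does not depend on the phases. Its dimension $d=m-2|J|$ satisfies
$$2d\le(\tfrac12-2\varepsilon+44\delta)s\le\tfrac12(|J|-1)-\varepsilon s.$$
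By Proposition IV.5 and Hoeffding's inequality, some member of this space satisfies (IV.6) on $J$ with probability at most $e^{\delta s-2\varepsilon^2s}$. There are at most $e^{\operatorname{Ent}(11\delta)s}$ sets $J$, so the total probability is at most $e^{-\varepsilon^2s}$.

Thus the probability that fewer than $\delta s$ indices are tame is $o(1)$. By Step 1 and Proposition II.1(b), the theorem follows. ∎

### C. Supporting Propositions

We use the elementary bound
$$\int_0^{2\pi}\min\big(L,|e^{i\theta}-a|^{-1}\big)\,d\theta\le C\log L\qquad(a\in\mathbb C,\ L\ge2).\tag{IV.7}$$

*Proof of Proposition IV.2.* Parametrize the arc between the nodes by $[0,1]$, starting from the node with the larger $\omega$. Divide $Q$ by its value there. The resulting function $g$ satisfies
$$g(0)=1,\quad g(1)=\omega e^{i\phi},\quad g'(0)=iv,\quad\Re(e^{-i\phi}g'(1))=0,\quad v^2\le-\Re g''(0),$$
where $v$ is real, $0<\omega\le1$ and $\cos\phi\le-0.9$.

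Suppose $|g'''|\le1$ on $[0,1]$. Taylor's formula for $\Re g(1)$ gives $v^2\le-\Re g''(0)\le13/3$. The trapezoidal rule gives
$$\big|g(1)-g(0)-\tfrac12(g'(0)+g'(1))\big|\le1/12.$$
Multiplying by $e^{-i\phi}$ and taking real parts yields $|\omega-\cos\phi-\frac12v\sin\phi|\le1/12$. Since $|\sin\phi|<1/2$, we get $|v|>3$, a contradiction.

So $|\partial^3Q|>s^{-1/2}\Delta^{-3}$ somewhere on the arc. By Cauchy–Schwarz, $|Q(z_j(1+h\zeta))|\le2\rho(Q;z_j)$ for $|\zeta|\le3/4$. Cauchy's estimate then gives $|\partial^3Q|\le Ch^{-3}\rho(Q;z_j)$ on the arc. ∎

*Proof of Proposition IV.3.* Each $t_k(Q;z)$ is a polynomial in $z$ of degree less than $n$. By the Fejér–Riesz theorem, $\rho=|F|$ on the circle for a polynomial $F$ of degree less than $n$. Hence $|\partial\log\rho|\le\sum_a|z-a|^{-1}$, summed over the zeros of $F$. The identity $\partial t_k=ikt_k+i(k+1)t_{k+1}/h$ also gives $|\partial\log\rho|\le2n/h$. Combine the two bounds and apply (IV.7). ∎

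*Proof of Proposition IV.4.* Let $A:V\to\ell^2$ be the injective map $P\mapsto(t_k(P;z))_k$. Let $\Lambda_k$ be the product of its $k$ largest singular values. Let $D_k$ be the product of the singular values of its first $k$ rows. We first show that
$$\Lambda_k\le C_1D_k\qquad(k=2,3)\tag{IV.8}$$
outside a set of the stated measure, with $C_1\ge1$. The exceptional set is the set where (IV.8) fails.

Take independent standard complex Gaussian vectors $P_1,P_2,P_3$ in $(V,\|\cdot\|)$. The Wronskian $W_k$ of $P_1,\dots,P_k$ is almost surely a nonzero polynomial of degree less than $3n$. Call $z$ *flat* if the three functions $w_k(\zeta)=W_k(z(1+h\zeta))/W_k(z)$ have modulus in $[1/e,e]$ for $|\zeta|\le1$.

Flatness holds whenever $\sum_a\min(1,h/|z-a|)\le1/2$, where $a$ runs over the zeros of $W_1W_2W_3$. By (IV.7) and Markov's inequality, the other points have measure at most $Cnh\log(1/h)$. By Fubini's theorem, outside a deterministic set of four times that measure, $z$ is flat with probability at least $3/4$. Fix such a $z$.

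When $z$ is flat, put
$$\varphi_0=w_1,\qquad\varphi_1=w_1\int_0^\zeta\frac{w_2}{w_1^2},\qquad\varphi_2=w_1\int_0^\zeta\frac{w_2(\xi)}{w_1(\xi)^2}\left(\int_0^\xi\frac{w_1w_3}{w_2^2}\right)d\xi.$$
The identities
$$\left(\frac{P_2}{P_1}\right)'=\frac{W_2}{W_1^2},\qquad\left(\frac{(P_3/P_1)'}{(P_2/P_1)'}\right)'=\frac{W_1W_3}{W_2^2}$$
show that $\varphi_0,\dots,\varphi_{k-1}$ is a basis for the span of $P_1,\dots,P_k$, written in the variable $\zeta$. Each $\varphi_l$ is bounded by an absolute constant on the unit disc and has leading term $\zeta^l/l!$. The following ratio does not depend on the basis, so
$$\frac{\|AP_1\wedge\dots\wedge AP_k\|}{|\det(t_{l-1}(P_j;z))_{l,j\le k}|}\le C.$$

By the singular value decomposition, the numerator is at least $\Lambda_k|\det\Gamma|$ and the denominator equals $D_k|\det\Gamma'|$. Here $\Gamma,\Gamma'$ are standard complex Gaussian $k\times k$ matrices, possibly dependent. For suitable constants, each of the events $|\det\Gamma|\ge c$ and $|\det\Gamma'|\le C$ has probability at least $3/4$. They occur together with flatness with positive probability. This proves (IV.8).

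Now assume (IV.8), and put $C_0=4C_1^2$ and $\rho=\rho(Q;z)$. Write $AQ=v'+v$, where $v'$ keeps the first two coordinates. Then $\|v'\|\le\rho/(4C_1)$ and $\|v\|\ge3\rho/4$.

Let $F_0,F_1$ be an orthonormal basis of the orthogonal complement of $\ker t_0\cap\ker t_1$. The minors with rows $0,1,l$ give $\|AF_0\wedge AF_1\wedge v\|\ge D_2\|v\|$. Hence
$$\Lambda_3\|Q\|\ge\|AF_0\wedge AF_1\wedge AQ\|\ge D_2\|v\|-\Lambda_2\|v'\|\ge\frac{\Lambda_2\rho}{2C_1}.$$
The third singular value of the first three rows of $A$ is therefore at least
$$\frac{D_3}{\Lambda_2}\ge\frac{\Lambda_3}{C_1\Lambda_2}\ge\frac{\rho}{C_0\|Q\|}.$$
The minimum-norm solution of $(t_0,t_1,t_2)(P;z)=u$ has the required bound. ∎

*Proof of Proposition IV.5.* Let $Z\subset(\mathbb R/2\pi\mathbb Z)^N$ be the set of argument vectors of those $u\in U$ with no zero coordinate. Let $Z_r$ be its open $r$-neighborhood in the maximum metric. By Proposition II.3(b), $Z_{\pi/2}$ has probability at most $\Psi(N,2d)$. It suffices to prove Kneser's inequality in this setting:
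$$\operatorname{vol}Z_{\lambda r}\le\lambda^N\operatorname{vol}Z_r\qquad(\lambda\ge1).$$

By exhausting a countable dense subset, assume $Z$ is finite and nonempty. Lift it to a periodic subset of $\mathbb R^N$. Assign each point of $\mathbb R^N$ to its nearest lifted point, breaking ties lexicographically.

The cell $X_a$ assigned to $a$ is star-shaped about $a$. Indeed, if $p\in X_a$ and $p'=a+t(p-a)$ with $0\le t\le1$, then for any other lifted point $a'$,
$$\|p'-a'\|_\infty\ge\|p-a'\|_\infty-(1-t)\|p-a\|_\infty\ge\|p'-a\|_\infty.$$
Equality requires a tie at $p$, which $a$ wins.

Now $\operatorname{vol}Z_r$ is the sum, over one period, of the volumes of $X_a\cap\{\|p-a\|_\infty<r\}$. Contraction about $a$ by $1/\lambda$ maps the piece of radius $\lambda r$ into the piece of radius $r$. This gives the inequality. ∎

## V. Recovery With Probability One

The remaining lower bounds need no restriction on $n$.

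**Theorem V.1.** *Fix any $\Phi$ of rank $m$.*

(a) *If $s\ge2$ and $m\le3s-3$, there is a nonempty open set of frequency vectors, each of which has phases for which no block prior makes $\mu_0$ optimal.*

(b) *Let $s\ge4$ and let the frequencies be i.i.d. uniform. Narrow blocks succeed with probability one if and only if $m\ge\lceil5s/2\rceil$. For smaller $m$, with positive probability no block prior makes $\mu_0$ optimal.*

*Proof of Theorem V.1.* A *relation* is an identity on $V$ of the form
$$\sum_j\big(\alpha_j\partial^2Q(z_j)+\beta_j\partial Q(z_j)+\gamma_jQ(z_j)\big)=0.\tag{V.1}$$
Call it *negative* if all $\alpha_j\ne0$ and, with $\sigma_j=\bar\alpha_j/|\alpha_j|$,
$$\sum_j\left(\frac{(\Im(\beta_j\sigma_j))^2}{4|\alpha_j|}+\Re(\gamma_j\sigma_j)\right)<0.\tag{V.2}$$
For these phases, (II.2) has no solution with all $\omega_j=1$. Such a solution would have $\partial Q(z_j)=iv_j\sigma_j$ with $v_j$ real. The real part of (V.1) would then be at most
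$$\sum_j\big(-|\alpha_j|v_j^2-v_j\Im(\beta_j\sigma_j)+\Re(\gamma_j\sigma_j)\big),$$
which is negative by (V.2).

(a) Fix generic nodes $z_1,z_3,\dots,z_s$. Consider the derivatives of order at most three at $z_1$ and at most two at the other nodes. Removing the highest derivative at any one node leaves $3s-3\ge m$ functionals, which span $V^*$. So a generic linear dependence among all these functionals involves every highest derivative. Thus $\partial^3Q(z_1)=\ell(Q)$ on $V$, where $\ell$ uses only orders at most two and involves $\partial^2Q(z_j)$ for each $j\ge3$.

Put $z_2=z_1e^{i\Delta}$. As $\Delta\to0$, Taylor's formula gives the identity in $V^*$
$$Q(z_2)-Q(z_1)-\tfrac\Delta2\big(\partial Q(z_1)+\partial Q(z_2)\big)+\Delta^2\big(\partial^2Q(z_1)-\partial^2Q(z_2)\big)+\tfrac{13}{12}\Delta^3\ell(Q)=O(\Delta^4).$$
Express the remainder through derivatives of order at most two at $z_1,z_3,\dots,z_s$. This yields a relation with $\sigma_1=1+O(\Delta)$ and $\sigma_2=-1$. For $j\ge3$, $|\alpha_j|$ has exact order $\Delta^3$ and $\beta_j,\gamma_j=O(\Delta^3)$. The sum in (V.2) therefore tends to $-2$.

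Fix a small $\Delta$. Near these nodes, the $3s$ functionals in (V.1) span $V^*$, so the space of relations varies continuously. Negative relations therefore exist on an open set $\Omega$ of node vectors.

(b) Sufficiency is Theorem III.1. For necessity, enlarge $V$ so that $m=\lceil5s/2\rceil-1$. Then $2s\le m\le3s-3$, and $k=3s-m$ satisfies $2k\ge s+1$. Fix generic nodes in $\Omega$. The relations form a complex space of dimension $k$. By Proposition II.2, any $k$ of the coefficients $\alpha_j$ are independent functionals on it.

Apply Proposition II.3(a) to this space and to each of its hyperplanes $\{\alpha_l=0\}$. For almost all unimodular $\tau_j$, the equations $\Re(\bar\tau_j\alpha_j)=0$, $1\le j\le s$, define a real subspace of dimension $2k-s$. This subspace meets each hyperplane $\{\alpha_l=0\}$ in dimension $2k-s-1$. It therefore contains a relation with all $\alpha_j\ne0$.

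At that relation, the differential of $\arg\alpha_j$ is a nonzero multiple of $\Re(\bar\tau_j\,d\alpha_j)$. So the map from relations to $(\arg\alpha_j)_j$ has rank $s$ there. The map is real analytic on the connected set where all $\alpha_j\ne0$, so it has rank $s$ on a dense subset.

The negative relations form a nonempty open set. Their phase vectors thus contain a nonempty open set. This holds for almost every point of $\Omega$, and Fubini's theorem finishes the proof. ∎

## VI. Examples

### A. A Long Signal

The restriction on $n$ in Theorem IV.1 cannot be dropped. Distant samples can control second derivatives while barely affecting values and first derivatives.

**Proposition VI.1.** *Fix $s$ and $d\ge1$, and let the frequencies be i.i.d. with a density. Sample at the times*
$$\{0,\dots,\lceil3s/2\rceil-1\}\cup\{L,\dots,L+d-1\}.$$
*As $L\to\infty$, the lower limit of the probability that narrow blocks succeed is at least $\Psi(s,2d)$.*

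*Proof of Proposition VI.1.* On polynomials of degree less than $\lceil3s/2\rceil$, consider the real linear map
$$Q_0\mapsto\big(Q_0(z_j),\ \Re(\bar\sigma_j\partial Q_0(z_j))\big)_j.$$
It is almost surely onto, by Proposition II.2 and by Proposition II.3(a) applied to the polynomials vanishing at all nodes.

The phases $\tau_j=\sigma_jz_j^{-L}$ are i.i.d. uniform and independent of the nodes. So with probability $\Psi(s,2d)$, some $Q_1$ of degree less than $d$ has $\Re(\bar\tau_jQ_1(z_j))\ge1$ for all $j$. Neither the law of $(z,\sigma)$ nor that of $(z,\tau)$ depends on $L$. After discarding an event of arbitrarily small probability, we may therefore bound $Q_1$ and a right inverse of the above map uniformly in $L$.

At the nodes, $F=L^{-3/2}z^LQ_1$ satisfies $F,\partial F=O(L^{-1/2})$ and $\Re(\bar\sigma_j\partial^2F)\le-L^{1/2}+O(1)$. Choose a bounded $Q_0$ so that $Q=Q_0+F$ has $Q(z_j)=\sigma_j$ and $\Re(\bar\sigma_j\partial Q(z_j))=0$. For large $L$ we get $\partial^2|Q|^2<0$ at every node, and Proposition II.1(a) applies. ∎

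Taking $d=\lceil(1/4+\varepsilon)s\rceil$ gives recovery with high probability from $(7/4+\varepsilon)s+O(1)$ samples of a sufficiently long signal. We have not determined the length at which the threshold first leaves $9s/4$.

### B. Numerical Values

Experiment B.3 of [1] reports recovery of $s=7$ frequencies from 18 samples, three fewer than $3s$. For $s=7$, Theorem III.1 gives the following lower bounds on the probability that narrow blocks succeed.

| $m$ | 15 | 16 | 17 | 18 |
|---|---|---|---|---|
| $\Psi(7,2m-28)$ | 7/64 | 42/64 | 63/64 | 1 |

By Theorem V.1, 18 is exactly the number needed for probability one. For $s=1000$, any 2280 samples give success probability above $0.999$. The converse in Theorem IV.1 is asymptotic, and its proof gives no useful numerical bound at these sizes.
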